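# Optimal sample complexity guarantees for margin classifiers against a range of adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertolace, Gatsis and Margellos bound the robust error of a Lipschitz classifier, for a range of adversarial powers, by a surrogate loss on clean data. We determine the cost of such uniformity when the surrogate is replaced by the actual robust margin error on the sample. Our results cover arbitrary score classes, perturbation sets and numbers of labels, and use only a non-adversarial margin dimension $d$. From $m$ examples, every hypothesis can be turned into one randomized classifier that is certified against $K$ adversaries at once, with a gap of order $\sqrt{d\log(2+K/d)/m}$. This rate is optimal, and it is unattainable without randomization. A single adversarial power can be chosen after training, from a continuum, at no cost, even at the optimal first-order rate. We also remove the iterated logarithm from the original inequality.

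## I. Introduction

A classifier is often trained before the attacks it will face are known, so its guarantees should cover many adversaries. The main theorem of [1] does this for a class $\mathcal H$ of Lipschitz functions, measuring an adversary by the amount $\zeta$ by which it can move the score. Let $\phi_{2,\zeta}(t)=(2-t/\zeta)_+$, and fix $\gamma>1$ and $r>0$. The theorem states that, with probability at least $1-\delta$, for all $h\in\mathcal H$ and $\zeta\in(0,r]$,

$$\mathcal R^\zeta_{\rm rob}[h]\le\frac1m\sum_{i=1}^m\phi_{2,\zeta}(y_ih(x_i))+\frac{2\gamma}{\zeta}\mathfrak R_m(\mathcal H)+\sqrt{\frac{\log\log_\gamma(\gamma r/\zeta)}m}+\sqrt{\frac{\log(2/\delta)}{2m}},\tag{1}$$

where $\mathfrak R_m$ is the Rademacher complexity.

The empirical term sees the adversary only through a Lipschitz constant, so it can exceed one for a perfectly robust classifier. The rate does not improve when the training error is small, and uniformity costs an unbounded term.

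### A. Our methodology and contribution

We start from any trained hypothesis and certify a voting classifier built from it.

- **One classifier, many adversaries.** We find the optimal gap between robust error and empirical robust margin error when one classifier faces $K$ arbitrary adversaries (Theorems 1 and 2). Up to $d$ adversaries cost no more than one.
- **Power chosen after training.** The hypothesis, the margin and the adversarial power may all depend on the sample. The optimal first-order rate still holds, with no additional logarithm (Theorem 3). At zero training error, the Rademacher term is squared.
- **The original inequality.** In the setting of (1), we remove the restriction $\zeta\le r$ and the iterated logarithm (Proposition 1).

### B. Related work

Margin bounds with an iterated logarithm go back to [2]; see also [3]. Without an adversary, sharp bounds were obtained in [4] for halfspaces, in [5] for uniform convergence, and in [6] for learning partial concepts.

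The actual robust loss need not converge uniformly, and improper classifiers are necessary [7]. For real-valued classes, [8] gives robust learning bounds that involve the dual fat-shattering dimension. For binary VC classes, bagging removes the dual dimension [9], [10]. The closest result to ours is the optimal first-order bound of Hanneke and Shaeiri [10], which treats binary-valued classes and one adversary fixed in advance. Families of adversaries are studied in [11], [12]. To our knowledge, the uniformity statements in Theorems 1–3 are new even for VC classes.

Several ingredients are borrowed. Lemma 1 adapts the bagging argument of [10] to margins and multiple labels, and Lemma 2 uses the prefix averaging of [13]. The minimax step follows [14], [15]. Approximate compression appears in [5], and [6] chains such one-sided approximations by a different construction. We also use majorities of three [16], PAC-Bayes bounds for compression [17], and the contraction argument of [18]. The classes in our lower bounds build on the example in [7].

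## II. Learning in the presence of several adversaries

### A. Robust errors

The sample $S=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, is drawn i.i.d. from a distribution $P$ on $Z=X\times Y$. Hypotheses are scores $h:X\times Y\to\mathbb R$. For a *triple* $a=(x,y,y')$ with $y\ne y'$, put
$$\Delta h(a)=h(x,y)-h(x,y').$$
In the binary case we set $h(x,y)=yh(x)/2$, so that $\Delta h(a)=yh(x)$.

An *adversary* $U$ assigns to each $x$ a set $U(x)\subseteq X$. For $z=(x,y)$, let $A_U(z)$ be the set of triples $(\tilde x,y,y')$ with $\tilde x\in U(x)$. For a classifier $f:X\to Y$, define
$$E_U(f)=\{(x,y):f(\tilde x)\neq y\text{ for some }\tilde x\in U(x)\},\qquad \mathcal R_U[f]=P(E_U(f)).$$
For a mixture $\mu$ of classifiers, $\mathcal R_U[\mu]=\mathbb E_{f\sim\mu}\mathcal R_U[f]$. Thus the adversary sees which classifier is drawn. The empirical robust margin error is
$$\widehat L_{U,\zeta}(h)=\tfrac1m\,\#\{i:\Delta h(a)<\zeta\text{ for some }a\in A_U(z_i)\}.$$

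We write $c,C$ for positive absolute constants. We assume that the suprema and selections below are measurable, which is automatic for countable $X$ and $Y$.

### B. A non-adversarial complexity

Triples $a_1,\dots,a_n$ are *$\zeta$-shattered* if, for every $I\subseteq[n]$, some $h\in\mathcal H$ has $\Delta h(a_i)\ge\zeta$ for $i\in I$ and $\Delta h(a_i)\le0$ for $i\notin I$. Let $d_\zeta$ be the largest such $n$. It is non-increasing in $\zeta$, and is at most the fat-shattering dimension of $\{\Delta h\}$ at scale $\zeta/2$. For binary hypotheses with values $\pm1$, $d_1$ is the VC dimension.

Let $\overline{\mathfrak R}_m$ be the supremum of the empirical Rademacher complexity of $\{\Delta h\}$ over all choices of $m$ triples. In the binary case this is the worst-case Rademacher complexity of $\mathcal H$. A standard argument, recalled in Appendix I, gives
$$\min\{1,d_\zeta/m\}\le16\,\overline{\mathfrak R}_m^{\,2}/\zeta^2.\tag{2}$$

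## III. Main results

### A. Sample complexity bounds

#### 1) One classifier, many adversaries

**Theorem 1.** *Fix $\mathcal H$, adversaries $U_1,\dots,U_K$ and $\delta\in(0,1)$. There is a map from $(S,h,\zeta)$ to finite mixtures $h^\sharp$ of classifiers with the following property. For every $P$, with probability at least $1-\delta$, for all $h\in\mathcal H$, all $\zeta>0$ with $d=\max\{d_\zeta,1\}<\infty$, and all $k\le K$,*
$$\mathcal R_{U_k}[h^\sharp]\le\widehat L_{U_k,\zeta}(h)+C\sqrt{\frac{d\log(2+K/d)+\log(1/\delta)}m}.$$

*Proof.* We build compressed classifiers that are robust on more and more of the points where $h$ has robust margin $\zeta$. Two consecutive ones can have very different error sets only by improving on $h$. A suitable mixture makes this improvement pay for the resulting deviation, for every $k$ at once. The full proof is in Appendix II-B. ∎

For the converse, consider the smallest gap attainable even with knowledge of $P$:
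$$G(S)=\max_{h\in\mathcal H}\ \inf_\mu\ \max_{k\le K}\big(\mathcal R_{U_k}[\mu]-\widehat L_{U_k,1}(h)\big).$$

**Theorem 2.** *(a) For all $d,K,m\ge1$, there are a binary class with $d_1=d$, a distribution and $K$ adversaries such that*
$$\mathbb E\,G(S)\ge c\min\Big\{1,\sqrt{d\log(2+K/d)/m}\Big\}.$$
*(b) Restrict the infimum to deterministic classifiers. Then, for every large $m$, there is an instance with $d_1=1$ and two nested adversaries for which $\mathbb E\,G(S)\ge c\sqrt{(\log m)/m}$.*

*Proof.* Some adversaries force the classifier to imitate $h$, and another one exposes the overfitting of $h$. See Appendix II-C. ∎

**Remark 1.** *The empirical term.* Let $h$ be binary and $\beta$-Lipschitz, and let $U(x)$ be the ball of radius $\xi$. For $0<a<1$, every example counted by $\widehat L_{U,a\beta\xi}$ has $yh(x)<(1+a)\beta\xi$. Hence
$$\widehat L_{U,a\beta\xi}(h)\le\frac1{(1-a)m}\sum_i\phi_{2,\beta\xi}(y_ih(x_i)).$$
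The left side can vanish while the surrogate is close to two.

#### 2) Adversarial power chosen after training

Let $(U_\xi)_{\xi\ge0}$ be nested, meaning that $U_\xi(x)\subseteq U_{\xi'}(x)$ for $\xi\le\xi'$. Norm balls are the main example. We write the subscript $\xi$ for $U_\xi$.

**Theorem 3.** *There is a randomized procedure that maps $(S,\delta,h,\xi,\zeta)$ to a deterministic classifier $f$ and has the following property. Fix $P$, numbers $\lambda_0,\lambda_1,\ldots\in(0,1]$, and any rule that selects $(h,\xi,\zeta)$ from $S$ with $d=d_\zeta<\infty$. With probability at least $1-\delta$ over $S$ and the procedure,*
$$\mathcal R_\xi[f]\le(1+\lambda_d)\,\widehat L_{\xi,\zeta}(h)+C\,\frac{d+\log(e/\delta)}{\lambda_d\,m}.$$
*The procedure does not use the $\lambda_d$, so they may depend on $P$.*

*Proof.* We refine a classifier in stages, using base learners that never see $\xi$. Each stage has a short description relative to the previous error set, which allows chaining. See Appendix II-D. ∎

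**Remark 2.** *Price of uniformity.* By (2), two choices of $\lambda_d$ give
$$\mathcal R_\xi[f]\le\widehat L_{\xi,\zeta}(h)+C\Big(\frac{\overline{\mathfrak R}_m}{\zeta}+\sqrt{\frac{\log(e/\delta)}m}\Big),\qquad
\mathcal R_\xi[f]\le2\widehat L_{\xi,\zeta}(h)+C\Big(\frac{\overline{\mathfrak R}_m^{\,2}}{\zeta^2}+\frac{\log(e/\delta)}m\Big).$$
Nothing is paid for selecting $\xi$ or $\zeta$. Unlike (1), these bounds use the worst-case Rademacher complexity.

**Remark 3.** *First-order rates.* Fix $\xi,\zeta$ and let $h$ minimize $\widehat L_{\xi,\zeta}$. Put $L^*=\inf_{h'}\mathbb E\widehat L_{\xi,\zeta}(h')$ and $\Lambda=(d_\zeta+\log(e/\delta))/m$. Take $\lambda_d=\min\{1,\sqrt{\Lambda/L^*}\}$, and apply Bernstein's inequality to a near-optimal $h'$. With probability at least $1-2\delta$,
$$\mathcal R_\xi[f]\le L^*+C\big(\sqrt{L^*\Lambda}+\Lambda\big).$$
For binary-valued classes this is the bound of [10], which is optimal even without an adversary.

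#### 3) Linear, kernel-based and multi-class classifiers

**Corollary 1.** *Let $h(x,y)=\langle w,\Psi(x,y)\rangle$ in a Hilbert space, with $\|w\|\le v$ and $\|\Psi(x,y)-\Psi(x,y')\|\le u$ for all triples. Then $d_\zeta\le16u^2v^2/\zeta^2$. The bounds of Theorems 1 and 3 therefore hold with no dependence on the dimension, the perturbation sets or the number of labels, outside the empirical term.*

*Proof.* We have $\overline{\mathfrak R}_m\le uv/\sqrt m$. Apply (2) with $m$ large. ∎

By comparison, the multi-class version of (1) in [1] has a factor equal to the number of labels.

#### 4) The hypothesis itself

The error $\mathcal R^\zeta_{\rm rob}[h]$ in (1) is at most $P(yh(x)\le\zeta)$. The next bound keeps the classifier, the surrogate and the complexity of (1).

**Proposition 1.** *Let $\mathcal H$ be any class of real functions and let $\gamma>1$. With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $\zeta>0$,*
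$$P(yh(x)\le\zeta)\le\frac1m\sum_i\phi_{2,\zeta}(y_ih(x_i))+\frac{2\gamma}\zeta\mathfrak R_m(\mathcal H)+\sqrt{\frac{\log(1/\delta)}{2m}}+\frac{C\gamma}{(\gamma-1)\sqrt m}.$$

*Proof.* We apply a contraction inequality to whole intervals of $\zeta$. See Appendix II-E. ∎

### B. Classifier computation

Both constructions repeatedly solve a feasibility problem with robust margin constraints on a subsample, and combine the solutions by voting. The mixture in Theorem 1 also requires solving finite linear programs. The number of subproblems is exponential, and we make no claim of computational efficiency.

## IV. Conclusion

Choosing one adversarial power after training has no statistical cost. Certifying one classifier against $K$ adversaries multiplies the margin dimension by $\log(2+K/d)$, and this is optimal. The lower bound for this factor uses adversaries that are not nested. The exact rate for $K$ nested adversaries remains open, as does an efficient implementation.

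## Appendix I. Definitions and theorems

Besides symmetrization, bounded differences and the minimax theorem, we use the following standard facts; see [3], [19] for background. The $\sigma_i$ are independent uniform signs.

- **(F1) Sauer–Shelah.** A subset of $\{\pm\}^N$ of VC dimension at most $D$ has at most $\sum_{j\le D}\binom Nj\le20^D(1.05)^N$ elements.
- **(F2) Chernoff.** Let $M\sim{\rm Bin}(n,p)$. Then $M\le2np+x$ except with probability $e^{-x}$. Also $|\sqrt{M/n}-\sqrt p|\le\sqrt{x/n}$ except with probability $2e^{-x}$.
- **(F3) Change of measure.** $\mathbb E_\rho\Phi\le{\rm KL}(\rho\|\pi)+\log\mathbb E_\pi e^\Phi$.
- **(F4) Random signs.** We have $\mathbb E|\sum\sigma_it_i|\ge\|t\|_2/\sqrt2$ and $\mathbb E\max_{j\le n}|\sum_{i\le j}\sigma_i|\le2\sqrt n$. The maximum of $N\ge2$ independent copies of $\sum_{i\le n}\sigma_i$ has mean at least $c\min\{n,\sqrt{n\log N}\}$.
- **(F5) Convex concentration.** A convex function of $\sigma$ that is $\ell$-Lipschitz in the Euclidean norm is sub-Gaussian about its mean, with parameter $C\ell$.

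To verify (2), let $d=\min\{d_\zeta,m\}\ge1$. Fill $m$ positions with $d$ shattered triples, each repeated at least $m/(2d)$ times. Subtracting $\zeta/2$ from every $\Delta h$ does not change the Rademacher complexity. Choose $h$ according to the sign of the sum of the $\sigma_i$ on each triple. Then (F4) gives $m\overline{\mathfrak R}_m\ge(\zeta/2)\,d\sqrt{m/(4d)}$, which is (2).

## Appendix II. Proofs of main results

### A. Profiles and votes

Fix an integer $D\ge1$. The *profile* of $h$ assigns to each triple $a$ one of three symbols:

- $-$ if $\Delta h(a)\le0$;
- $+$ if $\Delta h(a)>0$ and $d_{\Delta h(a)}\le D$;
- $0$ otherwise.

Let $\mathcal C_D$ be the closure of the set of profiles in the product topology. It is compact, and we call all its members profiles. It has two properties, which pass to the closure because they concern finitely many coordinates at a time.

First, no $D+1$ triples carry all patterns in $\{\pm\}^{D+1}$. Otherwise, the least margin $\zeta'$ behind the finitely many symbols $+$ would satisfy both $d_{\zeta'}\le D$ and $d_{\zeta'}>D$. Second, every profile equals $-$ on at least one of $(x,y,y')$ and $(x,y',y)$.

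A profile *passes* $(z,U)$ if it equals $+$ on $A_U(z)$. If $d_\zeta\le D$ and $\Delta h\ge\zeta$ on $A_U(z)$, then the profile of $h$ passes $(z,U)$.

The *vote* of a finite list of profiles predicts $y$ at $x$ if, for each $y'\ne y$, fewer than half of the profiles equal $-$ at $(x,y,y')$. By the second property, at most one label qualifies. If none does, the vote predicts a default label.

The *majority* of a list of classifiers predicts the label chosen by more than half of them, and the default label if there is none. Each point of its error set $E_U$ lies in at least half of their error sets.

**Lemma 1.** *Let $(z_i,U_i)_{i\le t}$ be examples paired with adversaries. Let $(c_T)_{T\subseteq[t]}$ belong to $\mathcal C_D$, and let $f_{-i}$ be the vote of $(c_T)_{T\not\ni i}$. Fix $I\subseteq[t]$, and suppose that each $c_T$ passes $(z_i,U_i)$ for all but at most $b$ indices $i\in T\cap I$. Then $z_i\in E_{U_i}(f_{-i})$ for at most $46D+11b$ indices $i\in I$.*

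*Proof.* Let $I_0$ be the set of these indices and $N=|I_0|$. For $i\in I_0$, choose $a_i\in A_{U_i}(z_i)$ at which at least half of the $c_T$ with $i\notin T$ equal $-$.

Draw $T$ uniformly. Put $\sigma_i=+$ if $i\in T$ and $\sigma_i=-$ otherwise, and let $F=\#\{i\in I_0:c_T(a_i)=\sigma_i\}$. Then $\mathbb EF\ge(N/2-b)+N/4$.

On each of the $2^F$ subsets of the agreeing indices, a profile realizes the pattern $\sigma$. For a fixed $I'\subseteq I_0$, (F1) bounds the probability that $\sigma|_{I'}$ is realizable by $2^{-|I'|}20^D(1.05)^N$. Summing over $I'$ and using Jensen's inequality,
$$2^{3N/4-b}\le\mathbb E2^F\le(1.5)^N\,20^D(1.05)^N.$$
Since $\frac34\log2-\log1.575>0.0656$, we get $N\le46D+11b$. ∎

### B. Proof of Theorem 1

Let $Q$ be the empirical measure of $S$. For an integer $d\ge1$, put
$$\alpha=\sqrt{\frac{d\log(2+K/d)+\log(1/\delta)}m},\qquad n=368d,\qquad N=\lceil\log_2(1/\alpha)\rceil,\qquad w_s=2^{s/2}\alpha.$$
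The bound is trivial unless $\alpha\le10^{-3}$, which we assume. Then $3\sum_{s=1}^Nw_s\le1$.

**Step 1: codes.** A *code* is a sequence $\omega=((i_1,k_1),\dots,(i_n,k_n))$ in $[m]\times[K]$ with $k_1\le\dots\le k_n$. Let $\pi$ be the uniform distribution on the $\binom{K+n-1}nm^n$ codes.

For $T\subseteq[n]$, choose $c_T\in\mathcal C_d$ passing all $(z_{i_j},U_{k_j})$ with $j\in T$, or an arbitrary profile if this is impossible. Let the choice depend only on the multiset of these pairs. Let $f_\omega$ be the vote of all the $c_T$.

Now fix $S,h,\zeta$ with $\max\{d_\zeta,1\}=d$. Let $B_k$ be the set of $z$ such that $\Delta h<\zeta$ somewhere on $A_{U_k}(z)$. Thus $Q(B_k)=\widehat L_{U_k,\zeta}(h)$.

For $1\le s\le N$, consider the following game. One player chooses a distribution $\rho$ on codes with $\rho(\omega)\le(2^s/m)^n$ for all $\omega$. These distributions form a convex compact set containing $\pi$. The opponent chooses $k$ and a set $I\subseteq\{i:z_i\notin B_k\}$ with $|I|\ge2^{-s}m$. The loss is the probability that $z_i\in E_{U_k}(f_\omega)$, for $\omega\sim\rho$ and $i$ uniform in $I$.

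A mixed strategy of the opponent induces a law $\nu$ on pairs $(i,k)$ with $\nu(i\mid k)\le2^s/m$. Draw $n$ pairs from $\nu$ and sort them stably by $k$. Given the $k$'s, the indices are independent, so the law of this code is an allowed $\rho$. The profile of $h$ passes every pair in the support of $\nu$. Lemma 1 with $b=0$, applied to $n+1$ exchangeable pairs, bounds the loss by $46d/(n+1)\le1/8$.

By the minimax theorem, some allowed $\rho_s$ has loss at most $1/8$ against every $(k,I)$. If the opponent has no move, take $\rho_s=\pi$. For every $k$, it follows that fewer than $2^{-s}m$ indices with $z_i\notin B_k$ have error probability above $1/8$. Moreover,
$${\rm KL}(\rho_s\|\pi)\le ns\log2+\log\tbinom{K+n-1}n\le Csm\alpha^2.$$

Let $f_s$ be the majority of the classifiers of $2s$ codes drawn from $\rho_s$, with all draws independent. At a point with error probability at most $1/8$, the majority errs with probability at most $\binom{2s}s8^{-s}\le2^{-s}$. Hence, for all $k$,
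$$\mathbb E\,Q(E_{U_k}(f_s)\setminus B_k)\le2^{1-s}.\tag{3}$$

**Step 2: increments.** Fix $d,s,k$ and a list of $4s-2$ codes defining two majorities $f_s,f_{s-1}$. Write $E_s=E_{U_k}(f_s)$, with $E_0=\emptyset$, and set
$$\ell_s=\mathbf 1_{E_s}-\mathbf 1_{E_{s-1}},\qquad\Phi=m\big(w_s(P-Q)\ell_s-w_s^2Q|\ell_s|\big).$$
Condition on the at most $4sn$ examples named by the codes. Each contributes a factor at most $e$ to $e^\Phi$. Every other example contributes an independent factor of mean at most $e^{w_sP\ell_s}(1-w_sP\ell_s)\le1$, because $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Thus $\mathbb E_Se^\Phi\le e^{4sn}$.

Average over independent uniform codes. By Markov's inequality and a union bound, with probability at least $1-\delta$ this average of $e^\Phi$ is at most $e^{4sn}K2^{d+s}/\delta$ for all $d,s,k$. This event does not involve $h$ or $\zeta$. On it, (F3) gives, for the random classifiers of Step 1,
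$$\mathbb E(P-Q)\ell_s\le w_s\,\mathbb EQ|\ell_s|+Cs^2\alpha^2/w_s.\tag{4}$$

**Step 3: the mixture.** Let $h^\sharp$ draw $f_s$ with probability $p_s=3w_s$ for $s<N$, and $f_N$ with the remaining probability $p_N\ge3w_N$. This mixture does not depend on $k$.

Fix $k$, and put $e_s=\mathbb EQ(E_s\setminus B_k)$ and $b_s=\mathbb EQ(B_k\setminus E_s)$. Then
$$\mathbb EQ(E_s)=Q(B_k)+e_s-b_s,\qquad\mathbb EQ|\ell_s|\le e_s+b_s+e_{s-1}+b_{s-1},$$
and $e_0+b_0\le1$. Sum (4) over $s\le t$, and use (3) and $w_{s+1}=\sqrt2\,w_s$. For each $1\le t\le N$, this gives
$$\mathbb EP(E_t)\le Q(B_k)+e_t-b_t+3\sum_{s=1}^Nw_sb_s+C\alpha.$$
Average with the weights $p_t$. Since $p_t\ge3w_t$, the terms involving the $b_t$ have a non-positive sum. Finally, $\sum_tp_te_t\le3\sum_tw_te_t+e_N\le C\alpha$. ∎

### C. Proof of Theorem 2

All hypotheses here take values $\pm1$, and every adversary may leave any point unchanged.

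**(a)** Suppose first that $K>2d$, and let $N=\lfloor(K-1)/d\rfloor\ge2$. The domain consists of a point $o$, points $p_{b,j}$ for $b\in[d]$ and $j\in[N]$, and the pairs $(b,v)\in[d]\times\{0,1\}^N$. Put mass $1/2$ on $o$, with label $-1$. Spread the other half uniformly over the pairs $(b,v)$, with label $+1$.

For each $(j_1,\dots,j_d)\in[N]^d$, the class has one hypothesis, equal to $-1$ exactly at $o$ and at the points $p_{b,j_b}$. Its VC dimension is $d$. Adversary $(b,j)$ may move $o$ to $p_{b,j}$. Adversary $0$ may move $(b,v)$ to any $p_{b,j}$ with $v_j=1$. Repeat adversaries to obtain $K$ in total.

Let $n_b$ count the sample points of the form $(b,v)$, and let $M_{b,j}$ count those with $v_j=1$. Choose $h$ so that each $j_b$ minimizes $M_{b,j}$. Let $\epsilon$ be the largest gap of a mixture $\mu$ over the $K$ adversaries.

Under adversary $(b,j_b)$, the hypothesis $h$ makes no error. Hence $\mu$ labels $p_{b,j_b}$ negatively with probability at least $1-2\epsilon$. Its error under adversary $0$ is therefore at least $(1-2\epsilon)/4$, and
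$$\frac32\epsilon\ge\frac14-\frac1m\sum_b\min_jM_{b,j}.$$
Given $n_b$, the $M_{b,j}$ are independent ${\rm Bin}(n_b,1/2)$ variables. Also $\mathbb E\sum_bn_b=m/2$. By (F4),
$$\mathbb EG\ge\frac cm\sum_b\mathbb E\min\{n_b,\sqrt{n_b\log N}\}.$$
If $m\ge2d$, then $n_b\ge m/(4d)$ with probability at least $1/2$. Otherwise $n_b\ge1$ with probability at least $m/(4d)$. Since $2+K/d\le N^3$, the claim follows in both cases.

If $K\le2d$, let every adversary be the identity, and take $d$ equally likely shattered points with fair random labels. Every mixture has error $1/2$. By (F4), the best hypothesis has expected empirical error at most $1/2-(c/m)\sum_b\mathbb E\sqrt{n_b}$, where $n_b$ now counts the visits to point $b$. The same estimates on $n_b$ finish the proof.

**(b)** Use the first construction with $d=1$ and $N=\lceil m^{1/4}\rceil$, and delete $o$. Give each $p_j$ mass $\eta=1/(10N)$ and label $-1$. Spread mass $0.9$ uniformly over the positive points. The two adversaries are the identity and adversary $0$.

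A classifier that labels no $p_j$ negatively has clean error at least $0.1$. If it labels exactly one negatively, its error under adversary $0$ is at least $0.55-\eta$. With two or more, that error is at least $0.675$.

Let $j$ minimize $M_j$, and let $\widehat L$ be the clean empirical error of the corresponding hypothesis. Then
$$G\ge(0.1-\eta-\widehat L)+\min\{\eta,\ 0.45-M_j/m\}.$$
The index $j$ depends only on the positive examples, so $\mathbb E\widehat L=0.1-\eta$. By (F4), $0.45-M_j/m$ has mean at least $c\sqrt{(\log m)/m}$. By bounded differences, its standard deviation is at most $m^{-1/2}$. Since $\eta$ has order $m^{-1/4}$, the claim follows for large $m$. ∎

### D. Proof of Theorem 3

**Step 1: a rule that does not see $\xi$.** Fix integers $D,n,b$. Let $T$ be a multiset of examples, each marked *hard*, *soft* or *void*. Let $\mathcal F_\xi(T)$ consist of the profiles in $\mathcal C_D$ that pass, under $U_\xi$, all hard examples and all but at most $b$ soft ones. These sets are closed and decrease with $\xi$. By compactness, we can choose one profile $c_T$ that lies in every non-empty $\mathcal F_\xi(T)$.

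A *call* receives examples $z'_1,\dots,z'_{3n}$, marks for the first $2n$ of them, and an integer $j$. Let $V_t$ be the vote of the $c_T$ over all $2^t$ subsamples of the first $t$ examples. The call returns:

- the majority $f$ of $V_n,\dots,V_{2n-1}$;
- the union $F$ of all sets $E_{\xi'}(f)$, $\xi'\ge0$, that contain at most $j$ of the last $n$ examples.

The inputs of the call determine both outputs, without reference to $\xi$.

**Lemma 2.** *Let $Q$ have finite support, and let $B,W\subseteq Z$. Suppose that some profile in $\mathcal C_D$ passes $(z,U_\xi)$ for all $z\notin B$, and that $b\ge4nQ(B\setminus W)+D$. Draw the examples i.i.d. from $Q$. Mark them hard in $W\setminus B$, void in $W\cap B$, and soft outside $W$. Let $j$ be the number of the last $n$ examples in $E_\xi(f)$. Then $E_\xi(f)\subseteq F$ and, except with probability $6e^{-D}$,*
$$Q(F\cap(W\setminus B))\le500D/n,\qquad Q(F\setminus W)\le500b/n.$$

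*Proof.* The inclusion follows from the choice of $j$. Let $\mathcal E$ be the event that at most $b$ of the first $2n$ examples lie in $B\setminus W$. By (F2), it fails with probability at most $e^{-D}$. On $\mathcal E$, every subsample satisfies $c_T\in\mathcal F_\xi(T)$.

Fix one mark, hard or soft, and put $M=46D$ or $M=46D+11b$, respectively. For $n<t\le2n$, let $I_t$ indicate that $z'_t$ has this mark and lies in $E_\xi(V_{t-1})$.

Condition on the multiset of the first $t$ examples and on all later examples. This determines $\mathcal E$ and $I_{t+1},\dots,I_{2n}$. On $\mathcal E$, exchangeability and Lemma 1 bound the conditional mean of $I_t$ by $M/n$. Successive conditioning gives $\mathbb E[\mathbf 1_{\mathcal E}\exp\sum_tI_t]\le e^{2M}$.

Next let $q_t=\mathbb E[I_t\mid z'_1,\dots,z'_{t-1}]$. Conditioning forwards gives $\mathbb E\exp\sum_t(q_t/2-I_t)\le1$. By Markov's inequality, $\sum_tq_t\le4(M+D)$ on $\mathcal E$, outside an event of probability $2e^{-D}$. Since $f$ is a majority, the points of $E_\xi(f)$ with this mark have $Q$-mass at most $8(M+D)/n$.

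Finally, given $f$, the sets $E_{\xi'}(f)\setminus E_\xi(f)$ form a finite chain on the support of $Q$. Consider the smallest one of mass above $D/n$, if there is one. It contains one of the last $n$ examples except with probability $e^{-D}$, and then $Q(F\setminus E_\xi(f))\le D/n$. Adding these bounds and using $b\ge D$ proves the lemma. ∎

**Step 2: the construction.** Let $Q$ be the empirical measure of $S$. Let $B$ be the set of $z$ such that $\Delta h<\zeta$ somewhere on $A_\xi(z)$. Put
$$L=Q(B),\qquad D=d+\lceil\log(100/\delta)\rceil,\qquad\kappa=4500,\qquad J_0=\lceil\log_2(96\kappa)\rceil.$$
We may assume $4^{J_0}D\le m$, since the theorem is trivial otherwise. Let $J$ be the least integer with $J\ge J_0$ and $\epsilon_0:=4^JD/m\ge\kappa L$. Then
$$\epsilon_0\le\max\{4\kappa L,\,4^{J_0}D/m\}\le4\kappa.\tag{5}$$
For $0\le s\le J$, set
$$\epsilon_s=2^{-s}\epsilon_0,\qquad D_s=D+\min\{s,J-s\},\qquad n_s=\lceil\kappa D_s/\epsilon_s\rceil\le2\kappa D_s/\epsilon_s.$$

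Stage $s$ makes at most two calls as in Lemma 2, with parameters $D_s,n_s$ and fresh draws from $Q$. For every possible pair $(D,J)$, we regard the indices of all these draws as sampled in advance, independently of $S$. Their number is at most
$$\sum_s6n_s\le\frac{12\kappa m}{4^J}\sum_{s=0}^J(1+J-s)2^s\le\theta m,\qquad\theta:=48\kappa2^{-J}\le\tfrac12.$$

We construct classifiers $g_s$ and sets $W_s$ such that, when the conclusions of Lemma 2 hold,
$$E_\xi(g_s)\subseteq W_s,\qquad Q(W_s\setminus B)\le\epsilon_s.\tag{6}$$

Stage $0$ makes one call, with $W=\emptyset$ and $b=9D\ge4n_0L+D$. Its output $(g_0,W_0)$ satisfies $Q(W_0)\le4500D/n_0\le\epsilon_0$.

We stop at the first $t$ with $Q(W_t)\le L$ or $t=J$, and output $g_t$. For $s<t$ we have $Q(W_s)>Q(B)$, so (6) implies
$$Q(B\setminus W_s)\le\epsilon_s.\tag{7}$$

Stage $s\ge1$ uses $b=17\kappa D_s$, which is large enough by (7) at stage $s-1$. A first call, with $W=W_{s-1}$, returns $(f,F)$. A second, with $W=W_{s-1}\cup F$, returns $(f',F')$. Let $g_s$ be the majority of $g_{s-1},f,f'$, and put
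$$W_s=(F\cap W_{s-1})\cup\big(F'\cap(W_{s-1}\cup F)\big).$$
This is the set of points lying in at least two of $W_{s-1},F,F'$, so it contains $E_\xi(g_s)$. Lemma 2 gives $Q(W_s\setminus B)\le1000D_s/n_s\le\epsilon_s$. This proves (6).

**Step 3: counting.** In each call at stage $s$, Lemma 2 and (6) give $Q(W\setminus B)\le C\epsilon_s$ and $Q(W\cup F)\le C\epsilon_0$. By (F2), there is an absolute integer $C_1$ such that, outside a further event of probability $3e^{-D_s}$:

- at most $C_1D_s$ examples are hard;
- at most $C_12^sD_s$ of the marked examples lie in $W$;
- $j\le C_12^sD_s$.

Call the inputs *admissible* if these three conditions hold. Given $S$, sum the failure probabilities over the first call at which a failure occurs. All calls are admissible and satisfy Lemma 2, except with probability $18\sum_se^{-D_s}\le0.6\,\delta$.

Given the drawn examples and $W$, a call is determined by $j$ and by the set of hard positions among those in $W$. The number of admissible choices is at most
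$$(e2^s)^{C_1D_s}(C_12^sD_s+1)\le e^{CD(s+1)^2}.$$
Let $\mathcal A_0$ contain all sets $W_0$ obtained from admissible choices. For $s\ge1$, let $\mathcal A_s$ contain all sets
$$A_s^+=W_s\setminus W_{s-1},\qquad A_s^-=W_{s-1}\setminus W_s$$
obtained from admissible sequences of choices. Then $\log|\mathcal A_s|\le CD(s+1)^3$. These families depend only on $(D,J)$ and the drawn examples. In particular, they do not otherwise depend on $h$, $\xi$ or $\zeta$.

**Step 4: generalization.** Write $\lambda=\lambda_d$, which is determined by $D$. Let $J_\lambda$ be an integer depending only on $\lambda$, chosen below, and put $u=|J-J_\lambda|$.

Fix $(D,J)$, and condition on its indices and the examples they name. The remaining examples, at least $(1-\theta)m$ of them, are i.i.d. from $P$. Their empirical measure $Q'$ satisfies $Q'\le(1+2\theta)Q\le2Q$. By (F2), except with probability $\sum_s2e^{-D-u-s}$, all $s$ and $A\in\mathcal A_s$ satisfy
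$$\big|\sqrt{P(A)}-\sqrt{Q'(A)}\big|\le\eta_s,\qquad\eta_s^2=C(1+u)D(s+1)^3/m.\tag{8}$$
Summed over all $(D,J)$, these probabilities are below $0.2\,\delta$. We now work on the event that neither this step nor Step 3 fails.

Put $r_s=2\eta_s\sqrt{6\epsilon_s}+\eta_s^2$. For $A\in\mathcal A_s$, (8) implies
$$P(A)\le Q'(A)+r_s\ \text{ if }Q'(A)\le6\epsilon_s,\qquad P(A)\ge\min\{Q'(A),6\epsilon_s\}-r_s.$$
We have $Q'(W_0)\le2\epsilon_0$. By (6) and (7), $Q'(A_s^+)\le6\epsilon_s$ for $s\le t$, and $Q'(A_s^-)\le6\epsilon_s$ for $s<t$. Apply these bounds to
$$P(W_t)=P(W_0)+\sum_{s=1}^t\big(P(A_s^+)-P(A_s^-)\big),$$
and write $\Sigma=2\sum_{s\le J}r_s$. If $t=0$ or $Q'(A_t^-)\le6\epsilon_t$, the stopping rule and (6) give
$$P(W_t)\le Q'(W_t)+\Sigma\le(1+2\theta)(L+\epsilon_J)+\Sigma.$$
Otherwise, since $Q(W_{t-1}\cup W_t)\le L+3\epsilon_t$,
$$P(W_t)\le Q'(W_{t-1}\cup W_t)-6\epsilon_t+\Sigma\le(1+2\theta)L+\Sigma.$$

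Both $\theta L$ and $\epsilon_J$ are at most $C2^JD/m$. Moreover,
$$\Sigma\le C(1+u)\frac Dm\Big(2^J\sum_s(s+1)^{3/2}2^{-s/2}+(J+1)^4\Big)\le C(1+u)2^J\frac Dm.$$
Since $1+u\le2^u$, we obtain
$$\mathcal R_\xi[g_t]\le P(W_t)\le L+C_2\big(2^{J_\lambda}D/m+2^{-J_\lambda}\epsilon_0\big),$$
where the absolute constant $C_2\ge1$ does not depend on the choice of $J_\lambda$. Take $J_\lambda=\lceil\log_2(4\kappa C_2/\lambda)\rceil$. By (5), the right side is at most $(1+\lambda)L+CD/(\lambda m)$. ∎

### E. Proof of Proposition 1

Write $R=\mathfrak R_m(\mathcal H)$, which we may assume finite, and let $\widehat R$ be its empirical version. Put
$$\chi_\zeta(t)=\min\{(t-\zeta)_+,\zeta\},\qquad A_\zeta(h)=\frac1m\sum_i\sigma_i\chi_\zeta(y_ih(x_i)).$$
The function $1-\chi_\zeta/\zeta$ takes values in $[0,1]$ and lies between $\mathbf 1\{t\le\zeta\}$ and $\phi_{2,\zeta}$. By bounded differences and symmetrization, it suffices to prove
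$$\mathbb E\sup_{h,\zeta}\frac{A_\zeta(h)-\gamma R}\zeta\le\frac{C\gamma}{(\gamma-1)\sqrt m}.\tag{9}$$

**Step 1: one interval.** Let $I\subseteq[a,2a]$ be an interval of length $pa$. We claim that
$$\mathbb E_\sigma\sup_{h,\,\zeta\in I}A_\zeta(h)\le\widehat R+8a\sqrt{p/m}.\tag{10}$$
Let $\tau$ be uniform on $[a,2a]$, let $\sigma'$ be an independent sign, and set $V(\zeta)=4a\sigma'\mathbf 1\{\inf I<\tau\le\zeta\}$. For $\zeta,\zeta'\in I$ and $q=|\zeta-\zeta'|/a$,
$$\begin{aligned}\mathbb E|\sigma(t-t')+V(\zeta)-V(\zeta')|&=(1-q)|t-t'|+q\max\{|t-t'|,4a\}\\&\ge\min\{|t-t'|+|\zeta-\zeta'|,\,2a\}\ \ge\ |\chi_\zeta(t)-\chi_{\zeta'}(t')|.\end{aligned}$$
Regard $t=y_ih(x_i)$, $\chi=\chi_\zeta(t)$ and the symmetric process $\Xi=\sigma t+V(\zeta)$ as functions of $(h,\zeta)$. Let primes denote values at a second parameter. For any function $\Phi$ of $(h,\zeta)$,
$$\begin{aligned}\mathbb E\sup(\Phi+\sigma\chi)&=\tfrac12\sup(\Phi+\Phi'+|\chi-\chi'|)\\&\le\tfrac12\mathbb E\sup(\Phi+\Phi'+|\Xi-\Xi'|)=\mathbb E\sup(\Phi+\Xi).\end{aligned}$$
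Apply this to one example at a time, with independent copies $V_i$. Given the $\tau_i$, the sum $\sum_iV_i(\zeta)$ is $4a$ times a partial sum of signs, and the expected number of signs is $pm$. Now (F4) gives (10).

**Step 2: summing over scales.** Fix $h_0\in\mathcal H$. Since $\chi_\zeta/\zeta$ is an average of threshold indicators, (F4) gives $\mathbb E\sup_\zeta|A_\zeta(h_0)|/\zeta\le2/\sqrt m$. If $R=0$, all hypotheses agree on the sample almost surely, and (9) follows. Assume $R>0$.

For $a=2^{-k}R\sqrt m$ with $k\ge1$, let $X_a=\sup_{h,\zeta\in[a,2a]}A_\zeta(h)$. By (10), its mean is at most $R+8a/\sqrt m$. By bounded differences, its variance is at most $Ca^2/m$. Using $(x-b)_+\le x^2/(4b)$ with $b=(\gamma-1)R$,
$$\frac1a\,\mathbb E\Big(X_a-\gamma R-\frac{8a}{\sqrt m}\Big)_+\le\frac{C2^{-k}}{(\gamma-1)\sqrt m}.$$
Summing over $k$ handles all $\zeta\le R\sqrt m$.

For $a=2^kR\sqrt m$ with $k\ge0$, split $[a,2a]$ into $4^k$ equal intervals. On each one, consider the non-negative variable $\sup_{h,\zeta}(A_\zeta(h)-A_\zeta(h_0))$. By (10), applied to $\mathcal H$ and to $\{h_0\}$, its conditional mean is at most $\widehat R+16R$. It is convex in $\sigma$, with Lipschitz constant at most
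$$\frac1m\sup_h\Big(\sum_i(h(x_i)-h_0(x_i))^2\Big)^{1/2}\le2\sqrt2\,\widehat R,$$
by (F4). By (F5), the maximum over the $4^k$ intervals has expectation at most $CR\sqrt{k+1}$. After division by $a$, this is $C\sqrt{k+1}\,2^{-k}/\sqrt m$. Summing over $k$ and adding the contribution of $h_0$ proves (9). ∎
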